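\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled]{algorithm2e}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{defn}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Sz}{\mathcal{S}_0}
\newcommand{\Sh}{\hat{\mathcal{S}}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}

\begin{document}

\title{How Large Must an Ensemble Be? Exact Limits of Stage-wise Variable Selection with Independent Noise Predictors}
\author{Claude}
\date{Autonomous unpublished manuscript}
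\maketitle

\begin{abstract}
When predictors far outnumber observations, a neural network is often grown one input at a time, and many randomized runs are combined to correct its mistakes. We determine how many runs are needed. The response may depend on $s$ relevant predictors in any nonlinear way that admits a likelihood ratio. The other $p-s$ predictors are independent noise with the same marginal law, and the relevant positions are uniformly random. A run is any procedure that scans the columns in order and retains at most $W$ columns and bits, with unlimited computation. We find the highest frequency with which such a run can select a given set of relevant variables, up to a factor $(sW\log p)^{O(s)}$ at fixed confidence. Forward selection from a random candidate set of log-uniform size attains it. For a fixed model with finite information, $W=p^{o(1)}$, and $n\sim c\log p$ above the information-theoretic threshold, this gives the exact exponent of the ensemble size, both for keeping the best run and for selecting from the union of the runs. For runs that pool their columns, we identify, for all but finitely many $c$, the variables selectable with total budget $p^\alpha$, $\alpha<1$, in $r$ stages. In a fixed model, voting with a fixed proportion, as in the ENNS algorithm, does not lower the sample size threshold of the best single run, however many bootstrap samples are used.
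\end{abstract}

\section{Introduction}
\label{section:introduction}

Consider regression or classification with $n$ observations and $p\gg n$ predictors, of which only $s$ are related to the response. When the relation is nonlinear and contains interactions, it is natural to model it with a neural network. The relevant inputs must then be found from a sample that is much too small to train a network on all of them.

Stage-wise methods address this by training on the variables selected so far and then scanning the candidates for the next one. Deep neural pursuit (DNP) \cite{liu} is of this kind. A single run easily takes a wrong step. Yang and Maiti \cite{enns} therefore proposed ensemble neural network selection (ENNS), which repeats DNP on bootstrap samples and accepts the variables that win a fixed proportion of the votes. Their analysis concerns a linear signal with large enough coefficients. Their proposal raises a more general question: \emph{when the sample is too small for one stage-wise run, can an ensemble make up for it, and how large must the ensemble be?}

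The runs involve non-convex training, and they all reuse the same data, so following their trajectories is difficult. We use only the way they access the data: each run reads all columns repeatedly but retains few. This turns out to determine the answer.

Throughout, the noise predictors are independent of each other and of the relevant predictors and the response. All predictors have the same marginal law, and the model admits a likelihood ratio. The \emph{budget} of a run is the number of columns and bits it retains. For uniformly random relevant positions, we prove the following.

\begin{enumerate}
\item For every model and every sample size, we give the highest possible selection frequency of any set of relevant variables, up to a factor $(sW\log p)^{O(s)}$ for budget $W$ (Theorem \ref{thm:frequency}). It is attained by subsampling the candidates at a log-uniform rate. Resampling the observations is not needed.

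\item Fix a model with finite information and let $n\sim c\log p$. Adding a variable that brings $g$ nats of new information has a price $(1-cg)_+$, and prices add along a chain of variables. For runs of budget $p^{o(1)}$, the cheapest chain gives the exact exponent of the number of runs needed to find the variables in it (Theorem \ref{thm:ensemble}). This exponent can be as large as $s-1$.

\item In the same regime, runs that pool their columns between stages can need a polynomially smaller total budget. For each budget $p^\alpha$ with $\alpha<1$, each number of stages, and all but finitely many $c$, we identify the variables that can be selected (Theorem \ref{thm:pool}).

\item In the same regime, ENNS with a fixed voting proportion and target size fails below the threshold of the best single run, for any number of bootstrap samples (Corollary \ref{cor:enns}).

\item In Gaussian linear regression with unit coefficients, noise variance $o(s)$, $s\to\infty$, $s=p^{o(1)}$ and $n\sim2\xi s\log p$ with $0<\xi<1$, it takes $p^{s(1-\xi+\xi\log\xi+o(1))}$ runs of budget $p^{o(1)}$ before one contains the support (Theorem \ref{thm:growing}).
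\end{enumerate}

The lower bounds rest on no complexity conjecture, and they hold for all architectures, losses and optimizers. They do not cover methods that keep a weight for every predictor.

Section \ref{section:related} reviews earlier work. Section \ref{section:method} defines the procedures and gives two algorithms. Section \ref{section:theory} states the theorems, Section \ref{section:examples} evaluates them in three models, and Section \ref{section:conclusion} concludes. Assumptions, propositions and proofs are collected in the supplementary material.

\section{Related works}
\label{section:related}

\subsection{Variable selection with neural networks}
Penalized networks \cite{feng,dinh} shrink the input weights of irrelevant variables, and Dinh and Ho \cite{dinh} prove selection consistency for an adaptive group lasso. Du et al.\ \cite{du} obtain consistency in high dimension for a screening and spectral method, under curvature conditions. Grafting \cite{perkins}, DNP \cite{liu} and neural greedy pursuit \cite{das} are stage-wise. The last paper reports an empirical phase transition in the sample size. These works study particular methods, while we optimize over the whole stage-wise class.

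\subsection{Ensembles of selectors}
Stability selection \cite{mb,shah} bounds the errors of a vote in terms of the selection probabilities of a given base method. It does not say how large those probabilities can be for relevant variables. Random candidate sets are used in random forests \cite{breiman}. Beinrucker, Dogan and Blanchard \cite{bdb} introduced them into stability selection and analyzed one step in a model of noisy scores. Theorem \ref{thm:frequency} shows that this randomization is optimal over whole runs, up to the stated factor.

\subsection{Statistical and computational limits}
Without computational restrictions, the sample size needed for support recovery is governed by conditional mutual information \cite{aksoylar,scarlett}. The constant $c_0$ below comes from that literature.

The closest computational results concern leap complexity \cite{abbe}. Joshi, Misiakiewicz and Srebro \cite{joshi} characterize the statistical query complexity of support recovery for a general fixed model with a product design. Their oracle returns expectations with adversarial error, and their exponent depends only on which interactions vanish. Our procedures hold the actual sample and may reuse it, and our exponents vary with $n/\log p$. Lower bounds for greedy trees appear in \cite{tan}. For sparse linear regression, evidence of hardness comes from overlap gaps \cite{gz} and low-degree polynomials \cite{fp}. Memory and communication bounds such as \cite{steinhardt,braverman,garg} restrict access to the observations. Here the restriction is on the variables. We know of no earlier result that determines the necessary ensemble size.

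\subsection{Tools and algorithms}
Proposition \ref{prop:expose} adapts the density-restoring partition of G\"o\"os, Pitassi and Watson \cite{gpw}, which is related to presampling \cite{unruh,cdgs}. What we add is a way to extract sharp selection probabilities from it, using likelihood ratios at the times when relevant columns are exposed. The question is analogous to that of the cost of sequential decoding \cite{jb}. Our algorithms combine familiar parts: subsampling at a random dyadic rate \cite{vv}, neural estimation of mutual information \cite{mine}, iterated screening \cite{fanlv}, and a penalty of extended BIC type \cite{chen}.

\section{Proposed Methodology: Stage-wise runs and their ensembles}
\label{section:method}

\subsection{The model}
Write $[s]=\{1,\dots,s\}$, and abbreviate $T\cup\{j\}$ to $T\cup j$. Let $P$ be the law of $(U_1,\dots,U_s,Y)\in\R^{s+1}$, where each $U_j$ has law $\mu$. The $U_j$ may be dependent. An injection $J:[s]\to[p]$ gives their positions, and $\Sz=J([s])$ is the support. In each of $n$ independent observations, the predictors at $J(1),\dots,J(s)$ and the response follow $P$, and the other predictors are independent draws from $\mu$. The columns are $\bx_1,\dots,\bx_p\in\R^n$ and the response vector is $\by$. We write $\PP_J$ for a fixed $J$ and $\PP$ for a uniformly random $J$.

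For $A\subseteq[s]$, let $P_A$ be the law of $(U_A,Y)$ and let $P_A^0=\mu^A\otimes P_Y$. Let $\ell_A(\cdot)$ be the likelihood ratio of $n$ observations from $P_A$ against $P_A^0$. We use the versions obtained by integrating columns out of $\ell_{[s]}(\cdot)$, with $\ell_\emptyset=1$. Without arguments, $\ell_A$ means $\ell_A(\bx_{J(A)},\by)$. Define the information and the \emph{gain} by
\[
I(A)=\mathrm{KL}(P_A\,\|\,P_A^0),\qquad g(j\mid T)=I(T\cup j)-I(T)\quad(j\notin T).
\]
The gain is the mutual information between $U_j$ and $(Y,U_T)$, so it is nonnegative and nondecreasing in $T$. If the $U_j$ are independent, $I(A)$ is the mutual information between $U_A$ and $Y$.

\subsection{Stage-wise procedures}

\begin{defn}
\label{def:stagewise}
A \emph{stage-wise procedure} has $r$ stages of fixed sizes $M_1,\dots,M_r\ge1$ and a random seed independent of the data and of $J$. Stage $t$ reads $\bx_1,\dots,\bx_p$ in order. It maintains a buffer, initially empty, of at most $M_t$ columns with their indices and a string of $M_t$ bits. On reading a column, it may store it, discard stored columns and rewrite the bits. The update is any measurable function of the column, its index, the buffer, the final buffers of earlier stages, $\by$ and the seed. The output $\Sh$ is a set of indices from the final buffers, chosen using those buffers, $\by$ and the seed. The \emph{budget} is $W=M_1+\dots+M_r$.
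\end{defn}

Columns are stored exactly, and the procedure may depend on $P$.

A DNP run that selects $s_0$ variables has budget $s_0$. Its trained network is a function of the selected columns, $\by$ and the seed, which contains the bootstrap sample, the initialization and the dropout masks. The gradient for a candidate involves only these objects and that candidate's column. So each stage needs to remember only the best column seen so far. Forward regression, matching pursuit and neural greedy pursuit also have budget equal to their number of steps. So does a greedy tree with axis-aligned splits, with one step per split.

An \emph{ensemble} consists of $B$ runs of a procedure, on the same data, with independent seeds. We consider two ways of combining them, each of which may use all the data.
\begin{itemize}
\item A \emph{best-run rule} returns a subset of the output of one run.
\item A \emph{union rule} returns a subset of the union of the outputs. A vote with any positive threshold is a union rule.
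\end{itemize}
The runs could also \emph{pool} their buffers after each stage. They then form one larger stage-wise procedure, and we measure its size by its total budget.

\subsection{Two algorithms}
The following score uses $\mu$ but nothing else about $P$. Fix a binary encoding of ReLU networks with rational weights and output clipped to a bounded rational interval. Let $\mathcal N_m$ consist of the zero function and all such networks on $\R^{m+1}$ whose encoding has at most $\sqrt{\log p}$ bits. For $S\subseteq[p]$ of size $m$, listed in increasing order, put
\begin{equation}
\label{eq:score}
\Lambda(S)=\max_{f\in\mathcal N_m}\sum_{a=1}^n\Big\{f(x_{aS},y_a)-\log\int e^{f(u,y_a)}\mu^m(du)\Big\},\qquad
\Psi(S)=|S|\log p-\Lambda(S).
\end{equation}
Fix a target size $s_0\ge s$ and a small constant $\zeta>0$. To \emph{prune} a collection of sets means to minimize $\Psi(S)+\zeta n|S|$ over all $S$ of size at most $s_0$ that lie inside a member of the collection.

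\begin{algorithm}[ht]
Set $S=\emptyset$\;
\For{$k=1,\dots,s_0$}{
Draw $h$ uniformly from $\{1,\dots,\lceil\log_2p\rceil+1\}$\;
Mark each index outside $S$ independently with probability $2^{-h}$\;
Add to $S$ a marked index $i$, if there is one, with the highest score $\Lambda(S\cup i)$\;
}
Return $S$\;
\caption{Forward selection with log-uniform candidate subsampling}
\label{alg:run}
\end{algorithm}

Algorithm \ref{alg:run} has budget $s_0$. Its \emph{likelihood version} assumes that $P$ is known. It takes $s_0=s$ and first draws a uniformly random ordering $j_1,\dots,j_s$ of $[s]$. Having selected $i_1,\dots,i_{k-1}$, it scores $i$ by evaluating $\ell_{\{j_1,\dots,j_k\}}(\cdot)$ with columns $i_1,\dots,i_{k-1},i$ in the roles $j_1,\dots,j_k$.

\begin{algorithm}[ht]
Set $\cL=\emptyset$ and $K=\lceil p^\alpha\rceil+s_0$\;
\For{$t=1,\dots,r$}{
For $i\notin\cL$, compute $v(i)=\min\{\Psi(S\cup i):S\subseteq\cL,\ |S|<s_0\}$\;
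Add to $\cL$ the $K$ indices with the smallest $v(i)$\;
}
Prune $\cL$ and return the result\;
\caption{Pooled selection with budget $rK$}
\label{alg:pool}
\end{algorithm}

\section{Theoretical Guarantee}
\label{section:theory}

Assumption \ref{ass:design} is the model of Section \ref{section:method}, with independent noise predictors and a likelihood ratio. Assumption \ref{ass:fixed} adds that $P$ is fixed with finite information, that $n/\log p\to c\in(0,\infty]$, and that $s_0\ge s$ and a sufficiently small $\zeta$ are fixed. Both are listed in Appendix \ref{section:assumptions}. All proofs are in Appendix \ref{section:proof}.

\subsection{The optimal selection frequency}
For $A\subseteq[s]$, the \emph{selection frequency} of a procedure is
\[
\Pi_A=\PP\big(J(A)\subseteq\Sh\mid \bx_1,\dots,\bx_p,\by,J\big).
\]
It is the proportion of runs that contain $J(A)$ in an infinite ensemble. A \emph{chain} is a sequence $\pi=(j_1,\dots,j_m)$ of distinct elements of $[s]$. We write $\pi_k=\{j_1,\dots,j_k\}$, and say that $\pi$ \emph{covers} $A$ if $A\subseteq\pi_m$. Put
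\[
\theta(\pi)=\prod_{k=1}^m\min\Big\{1,\frac{\ell_{\pi_k}}{p\,\ell_{\pi_{k-1}}}\Big\},\qquad
\Theta_A=\max_{\pi\text{ covers }A}\theta(\pi).
\]

\begin{thm}
\label{thm:frequency}
There is an absolute constant $C$ such that the following holds under Assumption \ref{ass:design}, for all $n,s\ge1$, all $p\ge\max\{2s,3\}$ and all $\delta\in(0,1/2)$.
\begin{enumerate}
\item[(i)] For every stage-wise procedure of budget $W$, with $\PP$-probability at least $1-\delta$,
\[
\Pi_A\le\Big(\frac{sW\log p}{\delta}\Big)^{Cs}\Theta_A\qquad\text{for all }A\subseteq[s].
\]
\item[(ii)] For the likelihood version of Algorithm \ref{alg:run} and each $A\subseteq[s]$, with $\PP$-probability at least $1-\delta$,
\[
\Pi_A\ge\Big(\frac{s\log p}{\delta}\Big)^{-Cs}\Theta_A .
\]
\end{enumerate}
\end{thm}

The bound is multiplicative, so it remains informative when $\Pi_A$ is far below $1/p$. This allows us to treat ensembles with many more than $p$ members.

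\subsection{The size of an ensemble}
For a fixed model, with the convention $\infty\cdot0=0$, define
\[
\beta_A=\min_{\pi\text{ covers }A}\ \sum_{k=1}^m\big(1-c\,g(j_k\mid\pi_{k-1})\big)_+,\qquad
\beta_{\rm run}=\beta_{[s]},\qquad \beta_{\rm union}=\max_{j\in[s]}\beta_{\{j\}}.
\]
Also define the information-theoretic constant
\[
c_0=\max_{A\subsetneq[s]}\frac{s-|A|}{I([s])-I(A)}\in(0,\infty].
\]

\begin{thm}
\label{thm:ensemble}
Suppose Assumptions \ref{ass:design} and \ref{ass:fixed} hold, and let $\epsilon>0$.
\begin{enumerate}
\item[(i)] Every stage-wise procedure of budget $p^{o(1)}$ satisfies $\Pi_A\le p^{-\beta_A+\epsilon}$ for all $A$, with probability tending to one. Algorithm \ref{alg:run} with the score \eqref{eq:score} satisfies $\Pi_A\ge p^{-\beta_A-\epsilon}$ for all $A$, with probability tending to one.
\item[(ii)] Let $\beta=\beta_{\rm run}$ for best-run rules and $\beta=\beta_{\rm union}$ for union rules. If $B\le p^{\beta-\epsilon}$, then every such rule applied to $B$ runs of budget $p^{o(1)}$ has $\PP(\Sh\supseteq\Sz)\to0$.
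\item[(iii)] If $c>c_0$ and $B\ge p^{\beta+\epsilon}$, then $B$ runs of Algorithm \ref{alg:run} give $\PP(\Sh=\Sz)\to1$. Here the best-run rule prunes the collection of outputs, and the union rule prunes their union.
\end{enumerate}
\end{thm}

When $c=\infty$, $\beta_{\rm run}$ is the least number of zero-gain steps in an ordering of the relevant variables. More observations do not remove that cost.

\subsection{Pooling}
A pooled procedure can carry a list of candidates for one variable while it searches for another. Let $c<\infty$, and put
\begin{equation}
\label{eq:d}
\phi(A)=|A|-cI(A),\qquad
d(j\mid T)=\min_{A\subseteq T\setminus j}\phi(A\cup j)-\min_{A\subseteq T\setminus j}\phi(A).
\end{equation}
One may think of $p^{d(j\mid T)}$ as the number of noise columns that compete with variable $j$ when the variables in $T$ are stored but not necessarily recognized. Given $\alpha$, set $T_0=\emptyset$ and
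\[
T_t=T_{t-1}\cup\{j:d(j\mid T_{t-1})<\alpha\},\qquad R_t=\{j\in T_t:d(j\mid T_t)<0\}.
\]
Define $\bar T_t$ and $\bar R_t$ in the same way with $\le$ in place of $<$. All four sequences are constant from $t=s$ onward. For each $\alpha<1$, we have $\bar R_t=R_t$ for all $t$, except at finitely many values of $c$ (Proposition \ref{prop:monotone}).

\begin{thm}
\label{thm:pool}
Suppose Assumptions \ref{ass:design} and \ref{ass:fixed} hold with $c<\infty$. Fix $\alpha\in[0,1)$ and $r\ge1$.
\begin{enumerate}
\item[(i)] Algorithm \ref{alg:pool} satisfies $\min_J\PP_J\big(J(R_r)\subseteq\Sh\subseteq\Sz\big)\to1$.
\item[(ii)] Every stage-wise procedure with budget at most $p^{\alpha+o(1)}$ and at most $p^{o(1)}$ output indices satisfies $\PP\big(\Sh\cap\Sz\subseteq J(\bar R_s)\big)\to1$, whatever its number of stages.
\item[(iii)] If the procedure in (ii) has $r$ stages, then $\max_J\PP_J\big(\Sh\cap\Sz\subseteq J(\bar R_r)\big)\to1$.
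\end{enumerate}
In particular, let $c>c_0$ and
\[
\alpha^*=\min_{\pi\text{ covers }[s]}\ \max_{k\le s}\ d(j_k\mid\pi_{k-1})_+ .
\]
Then selection consistency with budget $p^{\alpha+o(1)}$ is possible if $\alpha>\alpha^*$ and impossible if $\alpha<\alpha^*$.
\end{thm}

\subsection{Voting with a fixed proportion}
Each round of ENNS makes $B$ bootstrap runs of DNP with at most $s_0$ steps. It accepts variables that appear in at least $\max\{1,\lfloor Bp_s\rfloor\}$ runs, in order of their vote counts, and deletes their columns. We break ties by index. It stops when $s_0$ variables have been accepted or a round accepts none. Let
\[
I^*=\max_{\pi\text{ covers }[s]}\ \min_{k\le s}\ g(j_k\mid\pi_{k-1}).
\]

\begin{cor}
\label{cor:enns}
Suppose Assumptions \ref{ass:design} and \ref{ass:fixed} hold, and fix $p_s\in(0,1]$. If $cI^*<1$, then ENNS satisfies $\PP(\Sh\supseteq\Sz)\to0$, for every sequence $B$ and every choice of architecture and training method. If $c<\infty$ and $cI^*>1$, then one run of Algorithm \ref{alg:pool} with $\alpha=0$ and $r=s_0$ is selection consistent.
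\end{cor}

A vote may still improve on a poor base method or remove false positives. The corollary says that it cannot pass the threshold $n=\log p/I^*$, which one run of bounded budget already reaches.

\subsection{A growing number of relevant variables}

\begin{thm}
\label{thm:growing}
Under Assumption \ref{ass:design}, let $Y=U_1+\dots+U_s+\sigma\varepsilon$, where $U_1,\dots,U_s,\varepsilon$ are independent standard normal. Suppose that $s\to\infty$, $s=p^{o(1)}$, $0<\sigma^2=o(s)$ and $n/(2s\log p)\to\xi\in(0,1)$. Let $b=1-\xi+\xi\log\xi$ and $\epsilon>0$. With probability tending to one, none of $B\le p^{s(b-\epsilon)}$ runs of a stage-wise procedure of budget $p^{o(1)}$ contains $\Sz$. With probability tending to one, at least one of $B\ge p^{s(b+\epsilon)}$ runs of the likelihood version of Algorithm \ref{alg:run} returns $\Sz$.
\end{thm}

\section{Worked examples}
\label{section:examples}

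Table \ref{table:examples} gives the three exponents in three models with independent predictors. The entries are computed from the formulas, and $c>c_0$ in each case.

\begin{table}[ht]
\caption{Exponents of $p$ in the total budget (pooling) and in the number of runs (union and best run) needed for selection consistency. ENNS with a fixed voting proportion fails in all three cases.}
\label{table:examples}
\centering
\medskip
\begin{tabular}{lccc}
\hline
Model&Pooling, $\alpha^*$&Union, $\beta_{\rm union}$&Best run, $\beta_{\rm run}$\\
\hline
Linear, $s=5$, $c=6$&$0.453$&$0.453$&$0.921$\\
Parity, $s\ge2$&$1$&$1$&$s-1$\\
Nested interactions, $s=2m$&$1/4$&$\min\{1,m/4\}$&$m/4$\\
\hline
\end{tabular}
\end{table}

\subsection{Regression: a linear signal}
Let $Y=U_1+\dots+U_5+\varepsilon$, with all terms standard normal. The $k$th gain of any chain is $g_k=\frac12\log\frac{7-k}{6-k}$. Thus $c_0=10/\log6\approx5.58$ and $1/I^*=1/g_1\approx10.97$. Between these values, $\alpha^*=\beta_{\rm union}=1-cg_1$ and $\beta_{\rm run}=\sum_k(1-cg_k)_+$. A union of polynomially many runs can therefore nearly halve the sample size.

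\subsection{Classification: parity}
Let the predictors be uniform on $\{-1,1\}$, let $Y\in\{-1,1\}$, and let $\E[Y\mid U]=aU_1\cdots U_s$ with $0<a<1$. Every gain vanishes except that of the last step of a full chain. This gives the second row for any finite $c>c_0=s/I([s])$.

\subsection{Classification: nested interactions}
With the same design, let $\E[Y\mid U]=\sum_{k=1}^sa_kU_1\cdots U_k$. Then $I(A)=I([k])$, where $[k]$ is the longest initial segment contained in $A$. The gain $g(k\mid[k-1])$ is continuous in $a_k$, vanishes at $a_k=0$, and is at least $a_k^2/2$ by Pinsker's inequality. So for $c\ge4s^2$ we can choose $a_k\in(0,1/s]$ successively to make $c\,g(k\mid[k-1])$ equal to $3/4$ for odd $k$ and $2$ for even $k$.

In any full chain, each pair $\{2i-1,2i\}$ costs at least $1/4$, and the natural order attains this. Hence $\beta_{\rm run}=m/4$. Variable $s$ is reached either after all the others or at zero gain, which gives $\beta_{\rm union}=\min\{1,m/4\}$. On the other hand, $d(k\mid[k-1])\le1/4$ for every $k$, and $\min_jd(j\mid\emptyset)=1/4$, so $\alpha^*=1/4$. Independent runs pay for every weak step, whereas a pooled procedure resolves each one before it meets the next. Since $\bar T_t\subseteq[t]$ for every $\alpha<1$, it needs all $s$ stages.

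\section{Conclusion}
\label{section:conclusion}

With independent noise predictors, an ensemble can make up for missing observations down to the information-theoretic threshold. For a fixed model the cost is polynomial in $p$, and we have determined its exponent for three ways of combining runs. The optimal methods subsample or pool the candidates and then compare them by fit. A vote with a fixed proportion cannot obtain this gain, because some relevant variable appears in a vanishing fraction of the runs.

We have not optimized the lower-order factors, and the score \eqref{eq:score} was chosen for ease of analysis. Three problems remain open: correlated noise predictors, procedures that read columns in a data-dependent order, and the joint trade-off when both the budget of a run and the number of runs are polynomial in $p$.

\newpage
\begin{center}
{\LARGE Supplementary material}
\end{center}

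\appendix
\section{Assumptions and propositions}
\label{section:assumptions}

\subsection{Assumptions}

\begin{assumption}[Design]
\label{ass:design}
The observations are independent and identically distributed. The relevant predictors and the response have law $P\ll\mu^s\otimes P_Y$, and each relevant predictor has law $\mu$. The other predictors are independent draws from $\mu$, independent of the relevant predictors and the response. Under $\PP$, the injection $J$ is uniform.
\end{assumption}

\begin{assumption}[Fixed model]
\label{ass:fixed}
As $p\to\infty$, the law $P$ is fixed, $I([s])<\infty$, and $n/\log p\to c\in(0,\infty]$. The target size $s_0\ge s$ is fixed. The constant $\zeta>0$ is fixed and sufficiently small, depending only on $P$ and $c$.
\end{assumption}

\subsection{Propositions}
The first proposition underlies all the lower bounds. Let $\nu=\mu^n$. Let $\QQ$ be the law under which $J$, the seed, $\by$ and all $p$ columns are independent, with the same marginals as under $\PP$. Then $d\PP/d\QQ=\ell_{[s]}$.

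Split $[p]$ into $L\le p$ consecutive blocks whose sizes differ by at most one. A \emph{step} is the reading of one block in one stage, so there are $N=rL\le LW$ steps. Let $\mathcal D$ be the event that no block contains two relevant columns. Two given relevant columns share a block with probability at most $(\lceil p/L\rceil-1)/(p-1)\le1/L$, so
\begin{equation}
\label{eq:distinct}
\PP(\mathcal D^c)\le s^2/L .
\end{equation}

\begin{prop}
\label{prop:expose}
Suppose Assumption \ref{ass:design} holds with $p\ge3$, and fix a stage-wise procedure of budget $W$. There are a filtration $(\cF_t)_{t=0}^N$, adapted sets $\emptyset=F_0\subseteq\dots\subseteq F_N\subseteq[p]$ of \emph{exposed} indices, and adapted events $\Omega_0\supseteq\dots\supseteq\Omega_N$ with $\Omega_0$ certain, all determined by the data and the seed, with the following properties. Write $D_t=J^{-1}(F_t)$ and $\cG_t=\cF_t\vee\sigma(J)$.
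\begin{enumerate}
\item[(a)] The vector $\by$ and the columns in $F_t$ are $\cF_t$-measurable. The set $F_t\setminus F_{t-1}$ lies in the block of step $t$ and is empty outside $\Omega_t$. Always $|F_N|\le Q:=5sLW\log p$. On $\Omega_N$, the output $\Sh$ is $\cF_N$-measurable and contained in $F_N$.
\item[(b)] On $\Omega_t$, for every $A\subseteq[s]$,
\begin{equation}
\label{eq:dense}
\E_\QQ[\ell_A\mid\cG_t]\le e^{|A\setminus D_t|}\,\ell_{A\cap D_t}.
\end{equation}
Consequently, if $\tau\le N$ is a $(\cG_t)$-stopping time and $Z\ge0$ is $\cG_\tau$-measurable and vanishes outside $\Omega_\tau$, then
\begin{equation}
\label{eq:change}
\E_\PP[Z]\le e^s\,\E_\QQ[Z\,\ell_{D_\tau}].
\end{equation}
\item[(c)] $\PP(\Omega_N^c)\le LW(2e)^sp^{-2s}$.
\end{enumerate}
\end{prop}

\begin{prop}
\label{prop:score}
Suppose Assumptions \ref{ass:design} and \ref{ass:fixed} hold. Put $\Phi(A)=|A|\log p-nI(A)$, and fix $\eta\in(0,\zeta/2)$. With $\PP_J$-probability tending to one, uniformly in $J$, every $A\subseteq[s]$ satisfies
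\begin{equation}
\label{eq:good}
\Psi(J(A))\le\Phi(A)+\eta n,\qquad\sum_Ve^{-\Psi(J(A)\cup V)}\le e^{-\Phi(A)+\eta n}.
\end{equation}
The sum is over all $V\subseteq[p]\setminus\Sz$ with $|A|+|V|\le s_0$. On this event, pruning any nonempty collection returns a set of the form $J(A)$, and
\begin{equation}
\label{eq:prune}
\Phi(A)\le\Phi(A')+(s+1)\zeta n
\end{equation}
whenever $J(A')$ lies inside a member of the collection.
\end{prop}

\begin{prop}
\label{prop:monotone}
Suppose $I([s])<\infty$ and $c<\infty$. Then $d(j\mid T)$ is nonincreasing in $T$. For each $\alpha\in[0,1)$, only finitely many values of $c$ make some $d(j\mid T)$ equal to $0$ or $\alpha$.
\end{prop}

\section{Proof}
\label{section:proof}

We repeatedly use the following fact. If $f$ is the true density of a random element and $f'$ is another probability density with respect to the same measure, then $\E[f'/f]\le1$.

\subsection*{Proof of Proposition \ref{prop:expose}}
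\begin{proof}
For a measurable set $R\subseteq(\R^n)^V$ and $G\subseteq V$, a \emph{section of $R$ over $G$} is obtained by fixing the coordinates in $G$. Its \emph{mass} is its $\nu^{V\setminus G}$-measure. If $G=V$, the mass is $0$ or $1$.

Let $\cF_0$ be generated by $\by$ and the seed. We maintain the following on $\Omega_t$.
\begin{itemize}
\item The current buffer and all earlier final buffers are $\cF_t$-measurable and contain only exposed columns.
\item Under $\QQ$, given $\cF_t$, the unexposed columns of different blocks are independent. Those of block $b$ follow the product of copies of $\nu$, conditioned on a set $R_b$ of mass $m_b>0$.
\item Every section of $R_b$ over a set $G$ has mass at most $m_be^{|G|}$.
\end{itemize}
Initially each $R_b$ is the whole space.

\emph{One step.} Consider step $t$, which reads block $b$ in a stage of size $M$, and suppose that $\Omega_{t-1}$ holds. Let $V$ be the set of unexposed indices in this block. The \emph{label} $\omega$ of the step consists of the bits and the index set in the buffer when the step ends. There are at most $(2p+2)^M$ labels. Given $\cF_{t-1}$, the label is a function of $\bx_V$. Let $H=H(\omega)$ be the set of indices of $V$ that it lists, so that $|H|\le M$. Put
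\[
\lambda=m_b\,(2p+2)^{-M}p^{-2s}.
\]
For each label $\omega$, start with the part of $R_b$ that produces $\omega$. Go through the sets $G$ with $H\subseteq G\subseteq V$ in a fixed order of nonincreasing size. At the turn of $G$, remove from the current remainder every section over $G$ whose mass exceeds $\lambda e^{|G\setminus H|}$. From then on, all sections of the remainder over $G$ have mass at most $\lambda e^{|G\setminus H|}$. These finitely many operations are measurable, jointly with the past, by Fubini's theorem.

If the actual point $\bx_V$ is never removed, declare that $\Omega_t$ fails, record this in $\cF_t$, and reveal nothing from then on. Otherwise it is removed at the turn of some $G$. In that case, form $\cF_t$ by revealing $\omega$, $G$ and $\bx_G$, put $F_t=F_{t-1}\cup G$, and replace $R_b$ by the removed section that contains the point.

Whole sections are removed, so by Fubini's theorem the remaining columns of the block follow the product law conditioned on the new $R_b$. The other blocks are unaffected. The new mass satisfies
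\begin{equation}
\label{eq:mass}
m_b'>\lambda e^{|G\setminus H|}.
\end{equation}
If $G'\subseteq V\setminus G$ is nonempty, then $G\cup G'$ had its turn before $G$. So the sections of the new $R_b$ over $G'$ have mass at most $\lambda e^{|G\setminus H|+|G'|}<m_b'e^{|G'|}$. Since $H\subseteq G$, the new buffer is known and contains only exposed columns. All three invariants are preserved.

\emph{Part (a).} Only the size bound remains. By \eqref{eq:mass} and $p\ge3$,
\[
|G|\le\log(m_b'/m_b)+M\log(2p+2)+2s\log p+M\le\log(m_b'/m_b)+5sM\log p .
\]
Sum over the completed steps. The logarithms telescope within each block to a nonpositive total, because the masses start at one and never exceed one. The sizes $M$ sum to at most $LW$. Hence $|F_N|\le Q$.

\emph{Part (b).} On $\Omega_t$, the invariants show that any set $G$ of unexposed columns has conditional density at most $e^{|G|}$ with respect to $\nu^G$. Further conditioning on $J$ changes nothing under $\QQ$. Take $G=J(A\setminus D_t)$. Integrating these columns out of $\ell_A$ against $\nu^G$ gives $\ell_{A\cap D_t}$, which proves \eqref{eq:dense}. To obtain \eqref{eq:change}, write $\E_\PP[Z]=\sum_t\E_\QQ[Z\one\{\tau=t\}\ell_{[s]}]$ and apply \eqref{eq:dense} with $A=[s]$ to each term.

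\emph{Part (c).} Consider the final remainder for a label $\omega$ at step $t$, and any $G\subseteq V$. Its sections over $G\cup H$ have mass at most $\lambda e^{|G|}$. Integrating the coordinates in $H\setminus G$ gives the same bound for its sections over $G$. Now sum over the labels, divide by $m_b$, and multiply by the density bounds for the other blocks. We find that, on $\Omega_{t-1}$ and given $\cF_{t-1}$, the law of any set $G$ of unexposed columns, restricted to $\Omega_t^c$, has density at most $p^{-2s}e^{|G|}$. Therefore
\[
\PP(\Omega_{t-1}\setminus\Omega_t)\le p^{-2s}e^s\,\E_\QQ[\ell_{D_{t-1}}]\le p^{-2s}e^s\sum_{A\subseteq[s]}\E_\QQ[\ell_A]=(2e)^sp^{-2s}.
\]
Sum over the $N\le LW$ steps.
\end{proof}

\subsection*{Proof of Proposition \ref{prop:score}}
\begin{proof}
The Donsker--Varadhan formula \cite[Lemma 1.4.3]{de} states that
\[
I(A)=\sup_f\big\{\E_{P_A}f-\log\E_{P_A^0}e^f\big\},
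\]
where $f$ ranges over bounded continuous functions. ReLU networks approximate continuous functions uniformly on compact sets \cite{leshno}. After rounding the weights and clipping the output, bounded convergence shows that some fixed network $f$ of our type achieves at least $I(A)-\eta/2$. By Jensen's inequality, the summand in \eqref{eq:score} for this $f$ has mean at least $I(A)-\eta/2$. The network belongs to $\mathcal N_{|A|}$ for large $p$, and so do its finitely many versions with permuted inputs. The law of large numbers gives the first inequality in \eqref{eq:good}.

For each $f$ and $S=J(A)\cup V$, the exponential of the sum in \eqref{eq:score} is a probability density of $(\bx_S,\by)$ with respect to $\nu^S\otimes P_Y^n$. The true density is $\ell_A$. Since $\sum_Vp^{-|V|}\le e$,
\[
\E\Big[\ell_A^{-1}\sum_Vp^{-|V|}e^{\Lambda(J(A)\cup V)}\Big]\le e\,2^{\sqrt{\log p}+1}=e^{o(n)}.
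\]
Also, $n^{-1}\log\ell_A\to I(A)$ in probability. Markov's inequality gives the second inequality in \eqref{eq:good}.

Suppose \eqref{eq:good} holds. Then $\Psi(J(A)\cup V)\ge\Phi(A)-\eta n\ge\Psi(J(A))-2\eta n$. Since $2\eta<\zeta$, deleting a nonempty $V$ strictly lowers the pruning criterion. So the minimizer has the form $J(A)$. Comparing it with $J(A')$ gives $\Phi(A)-\eta n\le\Phi(A')+\eta n+s\zeta n$, which implies \eqref{eq:prune}.
\end{proof}

\subsection*{Proof of Proposition \ref{prop:monotone}}
\begin{proof}
Gains are nondecreasing in the conditioning set, so $\phi$ is submodular. Let $T\subseteq T'$. We may assume that $j\notin T'$. Let $A\subseteq T$ minimize $\phi(A\cup j)$, and let $A'\subseteq T'$ minimize $\phi(A')$. Then
\[
d(j\mid T')\le\phi(A\cup A'\cup j)-\phi(A')\le\phi(A\cup j)-\phi(A\cap A')\le d(j\mid T).
\]
For $T'=T$ these are equalities, so $d(j\mid T)=\phi(A\cup A'\cup j)-\phi(A')$. This has the form $k-c\gamma$, where $k\ge1$ and $(k,\gamma)$ belongs to a finite list that does not depend on $c$. Each such expression equals a given number less than one for at most one $c$.
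\end{proof}

\subsection*{Proof of Theorem \ref{thm:frequency}}
\begin{proof}
\emph{Part (i).} Apply Proposition \ref{prop:expose} with $L=\min\{p,\lceil s^2/\delta\rceil\}$. Then $\PP(\mathcal D^c)\le\delta$, either by \eqref{eq:distinct} or because the blocks are singletons.

Fix a chain $\pi=(j_1,\dots,j_m)$. Let $\tau_k$ be the step at which $J(j_k)$ is exposed, with $\tau_k=\infty$ if there is none, and let $\tau_0=0$. Define
\[
E_k=\{\tau_1<\dots<\tau_k\le N\},\qquad
w_k=\prod_{i=1}^k\max\Big\{1,\frac{p\,\ell_{\pi_{i-1}}}{\ell_{\pi_i}}\Big\},\qquad
a_k=\E_\QQ[\ell_{\pi_k}w_k\one_{E_k}].
\]
Set $w_k=0$ if a denominator vanishes, an event of $\PP$-probability zero. Thus $a_0=1$, and $w_m=1/\theta(\pi)$ almost surely under $\PP$. Bounding the last maximum by a sum gives
\begin{equation}
\label{eq:two}
a_k\le\E_\QQ[\ell_{\pi_k}w_{k-1}\one_{E_k}]+p\,\E_\QQ[\ell_{\pi_{k-1}}w_{k-1}\one_{E_k}].
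\end{equation}

For the first term, $E_k$ is contained in the disjoint union over $t$ of the events
\[
E_{k-1}\cap\{\tau_{k-1}=t\}\cap\{j_k\notin D_t\}\in\cG_t .
\]
On each of these, $\Omega_t$ holds, $w_{k-1}$ is $\cG_t$-measurable, and $\pi_k\cap D_t=\pi_{k-1}$. By \eqref{eq:dense}, the first term is at most $e\,a_{k-1}$.

For the second term, condition on the data, the seed and the restriction of $J$ to $\pi_{k-1}$. This determines $\ell_{\pi_{k-1}}w_{k-1}\one_{E_{k-1}}$ and $F_N$. Under $\QQ$, the index $J(j_k)$ remains uniform on at least $p/2$ values, so it lies in $F_N$ with probability at most $2Q/p$. The second term is therefore at most $2Qa_{k-1}$.

So \eqref{eq:two} yields $a_m\le(e+2Q)^m\le(3Q)^s$. By \eqref{eq:change} with $\tau=N$,
\begin{equation}
\label{eq:chain}
\E_\PP\big[\theta(\pi)^{-1}\one\big(\Omega_N\cap E_m\cap\{D_N=\pi_m\}\big)\big]\le(3eQ)^s .
\end{equation}

On $\mathcal D$, relevant columns are exposed at distinct steps. Let $\hat\pi$ list $D_N$ in order of exposure. Put $Z=1/\theta(\hat\pi)$ on $\Omega_N\cap\mathcal D$ and $Z=0$ elsewhere. There are at most $e\,s!$ chains, so \eqref{eq:chain} gives $\E_\PP Z\le e(3esQ)^s$. On $\Omega_N\cap\mathcal D$, if $J(A)\subseteq\Sh$ then $\hat\pi$ covers $A$, and hence $\Theta_AZ\ge1$. Averaging over the seed, we get, on $\mathcal D$ and for all $A$,
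\[
\Pi_A\le\Theta_A\,\E_\PP[Z\mid\text{data},J]+\PP(\Omega_N^c\mid\text{data},J).
\]
By Markov's inequality, each of the two conditional expectations is at most $1/\delta$ times its mean, except with probability $\delta$.

Finally, $\E_\PP[\ell_{[k-1]}/\ell_{[k]}]\le1$ for each $k$. So, except with probability $\delta$, every ratio $\ell_{[k]}/\ell_{[k-1]}$ is at least $\delta/s$, and then $\Theta_A\ge(\delta/(sp))^s$ for all $A$. Using Proposition \ref{prop:expose}(c), with probability at least $1-4\delta$,
\[
\Pi_A\le\delta^{-1}\big\{e(3esQ)^s+LW(2es/\delta)^s\big\}\,\Theta_A\qquad\text{for all }A.
\]
Here $L\le2s^2/\delta$ and $Q=5sLW\log p$. Replace $\delta$ by $\delta/4$. Since $sW\log p/\delta>2$, the numerical factors can be absorbed into $C$.

\emph{Part (ii).} We first record a property of one step of Algorithm \ref{alg:run}, valid for any score. Suppose that exactly $\rho$ unselected indices, including $i$, score at least as high as $i$. The value $h=\lceil\log_2(2\rho)\rceil$ is drawn with probability at least $1/(4\log p)$. For this value, $q=2^{-h}$ lies between $1/(4\rho)$ and $1/(2\rho)$. The probability that $i$ is marked and none of its rivals is marked is at least $q(1-q\rho)\ge1/(8\rho)$. Hence, over the seed,
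\begin{equation}
\label{eq:rank}
\PP(i\text{ is added})\ge\frac1{32\rho\log p}.
\end{equation}

Condition on $J$, the relevant columns and $\by$. This determines a chain $\pi$ attaining $\Theta_A$. Let $\theta_k$ be the $k$th factor of $\theta(\pi)$. Suppose that the random ordering begins with $\pi$, and that the first $k-1$ choices were $J(j_1),\dots,J(j_{k-1})$. Column $J(j_k)$ then has score $\ell_{\pi_k}$, while a noise column has expected score $\ell_{\pi_{k-1}}$. So the expected number of noise rivals is at most $p\ell_{\pi_{k-1}}/\ell_{\pi_k}\le1/\theta_k$. With probability at least $1-\delta$, the ranks therefore satisfy
\[
\rho_k\le s+\frac{s}{\delta\theta_k}\le\frac{2s}{\delta\theta_k}\qquad\text{for all }k.
\]
The ordering begins with $\pi$ with probability at least $s^{-s}$. By \eqref{eq:rank},
\[
\Pi_A\ge\Big(\frac{\delta}{64s^2\log p}\Big)^s\Theta_A .\qedhere
\]
\end{proof}

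\subsection*{Proof of Theorem \ref{thm:ensemble}}
\begin{proof}
\emph{Part (i).} By the law of large numbers, $n^{-1}\log(\ell_{T\cup j}/\ell_T)\to g(j\mid T)$ in probability. If the gain is zero, then $U_j$ is independent of $(Y,U_T)$ and the ratio equals one almost surely. Hence $\log\Theta_A/\log p\to-\beta_A$ in probability, including when $c=\infty$. Theorem \ref{thm:frequency}(i) with $\delta=1/\log p$ gives the upper bound.

For the lower bound, work on the event \eqref{eq:good}. Suppose that Algorithm \ref{alg:run} has selected exactly $J(T)$, and let $j\notin T$. A noise index $i$ that scores at least as high as $J(j)$ satisfies $\Psi(J(T)\cup i)\le\Phi(T\cup j)+\eta n$. By the second inequality in \eqref{eq:good}, the rank of $J(j)$ is at most
\[
\min\big\{p,\ s+p\,e^{-n(g(j\mid T)-2\eta)}\big\}.
\]
For finite $c$, this is at most $p^{(1-cg(j\mid T))_++2c\eta+o(1)}$. For $c=\infty$, take $2\eta$ smaller than every positive gain. The rank is then eventually at most $s+1$ if the gain is positive, and at most $p$ otherwise. Multiply the bounds \eqref{eq:rank} along a chain attaining $\beta_A$, and take $\eta$ small.

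\emph{Parts (ii) and (iii).} Given the data and $J$, the probability that some run contains $J(A)$ lies between $1-e^{-B\Pi_A}$ and $B\Pi_A$. By (i), this probability tends to zero if $B\le p^{\beta_A-\epsilon}$, and to one if $B\ge p^{\beta_A+\epsilon}$.

The output of a best-run rule can contain $\Sz$ only if one run does. The output of a union rule can contain $\Sz$ only if each $J(j)$ lies in some run. This proves (ii). In (iii), it follows that a member of the pruned collection contains $\Sz$ with probability tending to one. Since $c>c_0$, every $A\ne[s]$ satisfies
\[
\frac{\Phi(A)-\Phi([s])}{n}\to I([s])-I(A)-\frac{s-|A|}{c}>0 .
\]
For small $\zeta$, \eqref{eq:prune} with $A'=[s]$ forces $\Sh=\Sz$.
\end{proof}

\subsection*{Proof of Theorem \ref{thm:pool}}
\begin{proof}
Since $c<\infty$, we have $\Phi(A)=(\phi(A)+o(1))\log p$ and
\begin{equation}
\label{eq:lln}
p^{-|A|}\ell_A=p^{-\phi(A)+o_{\PP}(1)}.
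\end{equation}

\emph{Part (i).} Work on the event \eqref{eq:good}. We show by induction that $J(T_t)\subseteq\cL$ after stage $t$. Before that stage, let $T=J^{-1}(\cL)\supseteq T_{t-1}$, and take $j\in T_t\setminus T$. By Proposition \ref{prop:monotone}, $d(j\mid T)<\alpha$. Moreover,
\[
v(J(j))\le v_*:=\min_{A\subseteq T}\Phi(A\cup j)+\eta n .
\]
Any noise index $i$ with $v(i)\le v_*$ belongs to a set $V$ of noise indices such that $\Psi(J(A)\cup V)\le v_*$ for some $A\subseteq T$. For each $A$, \eqref{eq:good} allows at most $e^{v_*-\Phi(A)+\eta n}$ such sets. The number of these indices is therefore at most
\[
s_02^s\,p^{d(j\mid T)+2c\eta+o(1)}<p^\alpha
\]
for small $\eta$ and large $p$. So at most $K$ candidates have $v(i)\le v_*$, and $J(j)$ is retained.

Pruning returns a set $J(A)\subseteq\Sz$. Let $T=J^{-1}(\cL)\supseteq T_r$ now refer to the final list. Suppose that $j\in R_r\setminus A$. By \eqref{eq:d}, some $A'\subseteq T$ satisfies
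\[
\phi(A')\le\phi(A)+d(j\mid T)\le\phi(A)+d(j\mid T_r).
\]
Since $d(j\mid T_r)<0$, this contradicts \eqref{eq:prune} for small $\zeta$. Hence $R_r\subseteq A$.

\emph{A claim for the converse.} Apply Proposition \ref{prop:expose} with $L=\lceil\log p\rceil$. Then $\PP(\Omega_N\cap\mathcal D)\to1$ and $Q\le p^{\alpha+o(1)}$. We claim the following.

\begin{quote}
Let $j\notin T$ and $b<d:=d(j\mid T)$. Let $\mathcal H$ be a set of at most $p^b$ indices, determined by the data and the seed. Let $\tau\le N$ be a stopping time, and let $E\in\cG_\tau$ be an event on which $\Omega_\tau$ holds, $D_\tau=T\cup j$ and $J(j)\in\mathcal H$. Then $\PP(E)\to0$.
\end{quote}

For $i\in[p]$ and $F\subseteq[p]$, put
\[
Z(i,F)=p^{-|T|}\sum_{\iota}\ell_{T\cup j}(\bx_\iota,\bx_i,\by).
\]
The sum is over injections $\iota:T\to F\setminus i$, with column $\iota(k)$ in role $k$ and column $i$ in role $j$. Let $A$ minimize $\phi$ over subsets of $T$. Fix $0<\epsilon<d-b$, and define
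\[
\Gamma=\big\{Z(J(j),F_\tau)\le p^{1-d+\epsilon}\,p^{-|A|}\ell_A\big\}.
\]

We first show that $\PP(E\setminus\Gamma)\to0$. On $E$, the set $F_\tau$ is contained in the set $F^+$ consisting of $J(T\cup j)$ and all noise indices. Group the terms of $Z(J(j),F^+)$ according to which roles receive relevant columns and which relevant columns they receive. The number of groups is bounded. Consider a group in which $\iota$ uses the relevant columns $J(A')$, where $A'\subseteq T$. It has at most $p^{|T|-|A'|}$ terms. Each term is a probability density of $\by$ and the columns it involves, and their true density is $\ell_{A'\cup j}$. So the contribution of the group, divided by $p^{-|A'|}\ell_{A'\cup j}$, has mean at most one. By Markov's inequality, \eqref{eq:lln} and \eqref{eq:d},
\[
Z(J(j),F^+)\le p^{1-\min_{A'\subseteq T}\phi(A'\cup j)+o_{\PP}(1)}=p^{1-d+o_{\PP}(1)}\,p^{-|A|}\ell_A .
\]
Hence $\PP(E\setminus\Gamma)\to0$.

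Next let $Z_A=p^{-|A|}\sum_\iota\ell_A(\bx_\iota,\by)$, summed over injections $\iota:A\to[p]$. It does not involve $J$, it is at least $p^{-|A|}\ell_A$, and $\E_\QQ Z_A\le1$. For each $i$, let $F(i)$ be the largest of $F_0,\dots,F_N$ that satisfies
\[
Z(i,F(i))\le p^{1-d+\epsilon}Z_A .
\]
Let $\mathcal H'$ be the set of $i\in\mathcal H$ for which $F(i)$ exists. These objects are determined by the data and the seed. The event $E\cap\Gamma$ belongs to $\cG_\tau$, and on it $J(j)\in\mathcal H'$ and $J(T)\subseteq F_\tau\subseteq F(J(j))$. Apply \eqref{eq:change} and then average over $J$, which under $\QQ$ is independent of the data and the seed. Each restriction of $J$ to $T\cup j$ has probability at most $(2/p)^{|T|+1}$, so
\begin{align*}
\PP(E\cap\Gamma)&\le e^s\,\E_\QQ\big[\ell_{T\cup j}\one\{J(j)\in\mathcal H',\ J(T)\subseteq F(J(j))\}\big]\\
&\le\frac{(2e)^s}{p}\,\E_\QQ\sum_{i\in\mathcal H'}Z(i,F(i))\le(2e)^sp^{b-d+\epsilon}\to0 .
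\end{align*}
This proves the claim.

\emph{Part (ii).} Call step $t$ \emph{irregular} if it adds exactly one element $j$ to $D_{t-1}$ and $d(j\mid D_{t-1})>\alpha$. Let $\tau$ be the first irregular step, or $N$ if there is none. Apply the claim with $\mathcal H=F_N$ to each of the finitely many possible pairs $(D_{\tau-1},j)$. It shows that, with probability tending to one, no step is irregular. Apply it again with $\tau=N$, $\mathcal H=\Sh$ and
\[
E=\Omega_N\cap\{D_N=T\cup j,\ J(j)\in\Sh\}
\]
for each pair with $d(j\mid T)>0$. It shows that, with probability tending to one, every $j$ with $J(j)\in\Sh$ lies in $D_N$ and has $d(j\mid D_N)\le0$.

Work on these two events and on $\Omega_N\cap\mathcal D$, where each step adds at most one element to $D_t$. If $D_{t-1}\subseteq\bar T_s$ and $j$ is added, then $d(j\mid\bar T_s)\le d(j\mid D_{t-1})\le\alpha$, so $j\in\bar T_{s+1}=\bar T_s$. By induction, $D_N\subseteq\bar T_s$. If $J(j)\in\Sh$, then $d(j\mid\bar T_s)\le d(j\mid D_N)\le0$, so $j\in\bar R_s$.

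\emph{Part (iii).} Define the \emph{level} of $j$ as $\min\{t:j\in\bar T_t\}$, which may be infinite. With probability at least $1/s!$, the relevant columns appear from left to right in nonincreasing order of level. Conditionally on this, the events used in (ii) still have probability tending to one.

On those events, we show by induction that all relevant variables exposed by the end of stage $t$ lie in $\bar T_t$. Suppose that stage $t$ exposes a variable of level greater than $t$, and let $j$ be the first. Every relevant column to the left of $J(j)$ also has level greater than $t$, so none of them was exposed earlier in this stage. By the induction hypothesis, the relevant variables exposed before $j$ all lie in $\bar T_{t-1}$. The step is not irregular, so $d(j\mid\bar T_{t-1})\le\alpha$ by monotonicity. This gives $j\in\bar T_t$, a contradiction.

Thus $D_N\subseteq\bar T_r$, and as in (ii), $\Sh\cap\Sz\subseteq J(\bar R_r)$. The maximum over $J$ of the probability of this event is at least its average over the placements just described, which tends to one.

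\emph{The critical budget.} If $\alpha>\alpha^*$, an optimal chain satisfies $\pi_k\subseteq T_k$ by induction, so $T_s=[s]$. Since $c>c_0$, the set $[s]$ is the unique minimizer of $\phi$. Hence $d(j\mid[s])<0$ for all $j$, so $R_s=[s]$ and (i) applies with $r=s$.

Conversely, if $\bar T_s=[s]$, listing the variables by increasing level gives a chain with $d(j_k\mid\pi_{k-1})\le\alpha$ for all $k$. So $\alpha<\alpha^*$ implies $\bar T_s\ne[s]$. A consistent procedure may be assumed to output at most $s$ indices, and (ii) then gives a contradiction.
\end{proof}

\subsection*{Proof of Corollary \ref{cor:enns}}
\begin{proof}
Suppose that every $\beta_{\{j\}}$ is zero. Concatenate chains of cost zero for $j=1,\dots,s$ and delete repetitions. This can only increase the gains, so we obtain a full chain of cost zero, and $cI^*\ge1$. Thus $cI^*<1$ implies $\beta_{\{j\}}>0$ for some $j$.

We construct one procedure of small budget whose output contains that of ENNS with high probability. Let $B'=\min\{B,\lceil\log p\rceil\}$ and $\cL_0=\emptyset$. For $h=1,\dots,s_0$, for every $S\subseteq\cL_{h-1}$ with $|S|<s_0$, and for each of the first $B'$ seeds of round $h$, make the DNP run that ENNS would make if it had accepted $S$ so far. Form $\cL_h$ by adding all these outputs to $\cL_{h-1}$. After padding with idle stages, this is a stage-wise procedure whose budget is at most a fixed power of $\log p$. Theorem \ref{thm:ensemble}(i) gives $\PP(J(j)\in\cL_{s_0})\to0$.

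Given the data and the earlier rounds, the seeds of round $h$ are exchangeable, and the accepted set is a symmetric function of them. Each accepted variable occurs in at least $Bp_s/2$ runs. So the probability that some accepted variable is absent from the first $B'$ runs is at most $s_0(1-p_s/2)^{\log p}$, and it is zero if $B'=B$. There are at most $s_0$ rounds. By induction over the rounds, the output of ENNS lies in $\cL_{s_0}$ with probability tending to one. This proves the first statement.

Now let $c<\infty$, and let $\pi$ be a full chain with $c\,g(j_k\mid\pi_{k-1})>1$ for all $k$. If $A\subsetneq\pi_k$, let $j_i$ be the first element of $\pi$ outside $A$. Then $A\supseteq\pi_{i-1}$, so
\[
\phi(A\cup j_i)-\phi(A)\le1-c\,g(j_i\mid\pi_{i-1})<0.
\]
Thus $\pi_k$ is the unique minimizer of $\phi$ among its subsets. It follows that $d(j_k\mid\pi_{k-1})<0$ for all $k$. So $R_s=[s]$ for $\alpha=0$, and Theorem \ref{thm:pool}(i) applies.
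\end{proof}

\subsection*{Proof of Theorem \ref{thm:growing}}
\begin{proof}
With $\delta=1/\log p$, the factors in Theorem \ref{thm:frequency} are $p^{o(s)}$. Given the data and $J$, the probability that some run contains $\Sz$ lies between $1-e^{-B\Pi_{[s]}}$ and $B\Pi_{[s]}$. So it suffices to prove that $\log\Theta_{[s]}/(s\log p)\to-b$ in probability.

For a bivariate normal pair with correlation $\rho$, the log likelihood ratio against independence has the law of
\begin{equation}
\label{eq:gauss}
-\tfrac12\log(1-\rho^2)+\tfrac\rho2(Z_1^2-Z_2^2),
\end{equation}
where $Z_1,Z_2$ are independent standard normal. This follows by standardizing the pair and passing to its sum and difference. The second term has mean zero, variance $\rho^2$ and moment generating function $(1-\lambda^2\rho^2)^{-1/2}$, which is at most $e^{\lambda^2}$ for $|\lambda|\le1/2$.

For the upper bound, let $m=\lfloor(1-\xi)s\rfloor$. Every full chain satisfies $\theta(\pi)\le p^{-m}\ell_{\pi_m}$. For $|T|=m$, $\log\ell_T$ is a sum of $n$ independent copies of \eqref{eq:gauss}, with $\rho^2=m/(s+\sigma^2)\to1-\xi$. For fixed $\eta\in(0,1)$, it exceeds its mean by $\eta n$ with probability at most $e^{-\eta^2n/4}$. Since $n/s\to\infty$, a union bound over at most $2^s$ sets gives
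\[
\log\Theta_{[s]}\le-m\log p-\tfrac n2\log\xi+o_{\PP}(n)=-(b+o_{\PP}(1))\,s\log p .
\]

For the lower bound, use the chain $(1,\dots,s)$. The ratio $\ell_{[k]}/\ell_{[k-1]}$ is the likelihood ratio for $n$ copies of the pair $(U_k,\,Y-U_1-\dots-U_{k-1})$, whose squared correlation is $\rho_k^2=1/(s+\sigma^2-k+1)$. By \eqref{eq:gauss}, its logarithm has mean at least $n\rho_k^2/2$ and variance $n\rho_k^2$. The expected sum over $k$ of the absolute deviations from the means is at most $\sum_k\sqrt n\,\rho_k\le2\sqrt{ns}=o(s\log p)$. Therefore
\[
-\frac{\log\Theta_{[s]}}{s\log p}\le\frac1s\sum_{k=1}^s\Big(1-\frac{n\rho_k^2}{2\log p}\Big)_++o_{\PP}(1)
=\int_0^1\Big(1-\frac\xi u\Big)_+du+o_{\PP}(1)=b+o_{\PP}(1).\qedhere
\]
\end{proof}

\end{document}
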